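\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Grank}{\operatorname{Grank}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sn}[1]{\langle #1\rangle}
\newcommand{\T}[2]{T_{#1}^{(#2)}}

\title{A Short Proof of the Rate $(1,1)$ Guarantee for\\ Alignment based Coding in Two-Unicast-Z Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-unicast-Z network carries two unicast sessions, and its second destination knows the first message in advance. Zeng, Cadambe and M\'edard gave a randomized linear coding algorithm for such networks over directed acyclic graphs with unit-capacity edges. They proved that, over large fields, it achieves the rate pair $(1,1)$ with high probability whenever each source is connected to its destination and the generalized network sharing bound is at least $2$. This paper contributes the following:
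\begin{enumerate}
\item A short, self-contained proof of their theorem, for the same algorithm and under the same hypotheses. One observation about the last edge coded at each vertex replaces the original case analysis.
\item Under those hypotheses, the bound $4|\mathcal{E}|/q$ on the failure probability, where $|\mathcal{E}|$ is the number of edges and $q$ is the field size.
\end{enumerate}
\end{abstract}

\section{Introduction}

Random linear coding solves the multicast problem \cite{KM,Ho}, but with two unicast sessions it can mix into one message another that the destination cannot remove. The \emph{two-unicast-Z} network is a minimal setting for this difficulty, since side information frees one of its two destinations from interference. For these networks, Zeng, Cadambe and M\'edard \cite{ZCM} designed a greedy algorithm that codes one edge at a time, either at random or by interference alignment. Their main theorem says that, over a large field, the algorithm is very likely to attain the rate pair $(1,1)$ if any code can. Our purpose is to prove that theorem simply. We first recall the earlier work.

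\subsection{Related Work}

\textbf{Feasibility of the rate pair $(1,1)$:} Wang and Shroff \cite{WS} determined when two unit-rate unicast sessions can share a directed acyclic network. Shenvi and Dey \cite{SD} expressed the condition through single-edge cuts. It amounts to asking that both sessions be connected and that the generalized network sharing (GNS) bound of \cite{KTA} be at least $2$. Other treatments use minimum cuts \cite{CLFF}, region decomposition \cite{SCFY} or, for two-unicast-Z networks, the Nullstellensatz \cite{FC}. For layered linear deterministic networks, Wang, Kamath and Tse \cite{WKT} combine random coding with special operations at a few nodes. These results provide codes of their own, and do not address the code that the greedy algorithm returns.

\textbf{The recursive coding algorithm:} The algorithm was introduced in \cite{ZCM14} and developed in \cite{ZCM}; see also \cite{Zeng}. The only proof of its $(1,1)$ guarantee that we know is that of \cite[Theorem 1]{ZCM}. (Our numbering and comparisons refer only to the arXiv version of \cite{ZCM}.) That proof occupies Section 6 and Appendices A and C--E there. It follows a quantity called the Grank from stage to stage. Supposing that the Grank falls to $1$, it distinguishes the possible ranks of several transfer matrices and the sizes of several edge sets, until a one-edge GNS cut appears.

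\textbf{Standard tools:} The rates supported by a fixed linear code follow from the work of El Gamal and Costa \cite{EC}, and can be attained with linear maps at the terminals \cite{XZGH}. We prove directly the one case needed. Choosing each coding vector at random so as to avoid a few subspaces is a familiar device from multicast coding \cite{Jaggi,Ho}.

\subsection{Contributions}

\begin{enumerate}
\item[(1)] In Section \ref{sec:main}, we reprove \cite[Theorem 1]{ZCM}. The algorithm, the Grank and the induction over stages are due to \cite{ZCM}. Our Lemma \ref{lem:progress} is a form of their Lemma 2, and our Lemma \ref{lem:persist} draws on their Claim 1 and Lemma 10. Both are proved here from scratch. There are two simplifications. First, the case analysis in their Claim 3, which is the bulk of the original proof, is replaced by an argument about the last edge of a stage. Second, reading the Grank as a sum of two dimensions reduces the basis constructions of their Appendix C to the choice of one vector.
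\item[(2)] We use probability once, in a union bound over four subspaces per edge. Under the hypotheses of the theorem, this bounds the failure probability by $4|\mathcal{E}|/q$.
\end{enumerate}
The proof relies on no outside result beyond elementary linear algebra.

\section{Intuition Behind the Proof}

The algorithm moves a pair of cuts from the sources to the destinations, passing one vertex in each stage. The Grank of the pair is its sum-rate constraint, and we want to keep it at $2$ or more.

Stop the algorithm just before it codes the \emph{last} edge of a stage. One edge is not a GNS cut, so the other edges of the new cuts should already carry something useful, and their Grank should be at least $1$. If it is exactly $1$, then it is below the Grank of the previous stage. In that situation the greedy rule gains a unit on the last edge, and the Grank returns to $2$.

The word ``should'' needs attention, because alignment cancels signals deliberately. However, an alignment step always leaves \emph{two different} useful edges, one for each session, and later stages preserve such a pair. Setting aside one edge cannot remove both.

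\section{System Model}
\label{sec:model}

We use the model of \cite{ZCM}. Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a finite directed acyclic graph with unit-capacity edges, possibly parallel. Write $\In(v)$ and $\Out(v)$ for the edges entering and leaving $v$. A two-unicast-Z problem consists of $\mathcal{G}$, two source vertices $s_1,s_2$ without incoming edges, and two destinations $T_1,T_2\subseteq\mathcal{E}$, which may overlap. Source $s_j$ holds a message $W_j$. Destination $1$ must recover $W_1$ from the symbols on $T_1$. Destination $2$ must recover $W_2$ from $W_1$ and the symbols on $T_2$. We fix a topological order of the vertices in which the sources come first.

An \emph{$s_j$--$T_k$ path} is a directed path whose first edge leaves $s_j$ and whose last edge lies in $T_k$. A \emph{GNS cut} is a set of edges that meets all $s_1$--$T_1$, $s_2$--$T_1$ and $s_2$--$T_2$ paths. The \emph{GNS bound} is the least size of a GNS cut.

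\subsection*{Linear Network Coding}

Let $\F$ be a field with $q$ elements, and let $V_j=\F^{\Out(s_j)}$. A linear code assigns to each edge $e$ a column vector $g_e\in V_1\oplus V_2$. The \emph{source edges}, those leaving $s_1$ or $s_2$, receive their own unit vectors. Any other edge, with tail $v$, receives a linear combination of the vectors on $\In(v)$. The coefficients of these combinations form the local coding matrix $\mathbf{F}$. If source $s_j$ puts the row vector $\mathbf{X}_j$ on its outgoing edges, then $e$ carries the symbol $(\mathbf{X}_1,\mathbf{X}_2)\,g_e$.

The transfer matrix $\mathbf{H}_j$ has as its columns the $V_j$-components of the vectors on $T_1$. The matrix $\mathbf{G}_2$ has as its columns the $V_2$-components of the vectors on $T_2$.

\subsection*{Notations}

For an edge set $A$, let $\sn{A}$ be the span of $\{g_e:e\in A\}$. Let $\pi$ be the projection onto $V_2$ with kernel $V_1$. An edge $e$ \emph{hears $s_j$} if the $V_j$-component of $g_e$ is nonzero.

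\section{The Recursive Coding Algorithm}
\label{sec:alg}

This section restates Algorithms 1 and 2 of \cite{ZCM} in terms of subspaces.

\subsection{Preliminaries}

\begin{definition}[Grank \cite{ZCM}]
For edge sets $A$ and $B$,
\[
\Grank(A,B)=\dim\sn{A}+\dim\pi\sn{A\cup B}-\dim\pi\sn{A}.
\]
\end{definition}
In particular,
$\Grank(T_1,T_2)=\rank\left[\begin{smallmatrix}\mathbf{H}_1\\ \mathbf{H}_2\end{smallmatrix}\right]+\rank[\,\mathbf{H}_2\ \ \mathbf{G}_2\,]-\rank\mathbf{H}_2$.
Rank--nullity for $\pi$ on $\sn{A}$ gives
\begin{equation}\label{eq:split}
\Grank(A,B)=\dim\bigl(\sn{A}\cap V_1\bigr)+\dim\pi\sn{A\cup B}.
\end{equation}
Neither term of \eqref{eq:split} decreases when edges are added to $A$ or $B$.

\subsection{Destination reduction}

Put $\T{j}{0}=T_j$. As long as $\T{1}{i}\cup\T{2}{i}$ contains a non-source edge, let $v$ be the latest tail of an edge in this union. For $j=1,2$, put $O_j=\T{j}{i}\cap\Out(v)$ and
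\begin{equation}\label{eq:red}
\T{j}{i+1}=
\begin{cases}
(\T{j}{i}\setminus O_j)\cup\In(v)&\text{if }O_j\neq\varnothing,\\
\T{j}{i}&\text{if }O_j=\varnothing.
\end{cases}
\end{equation}
We suppress the dependence of $v,O_1,O_2$ on $i$. All tails in the new sets precede $v$, so the process ends with sets $\T{1}{N},\T{2}{N}$ of source edges. For all $i,j,k$,
\begin{equation}\label{eq:cut}
\text{every $s_j$--$T_k$ path meets }\T{k}{i}.
\end{equation}
This is Property (v) of \cite{ZCM}. It holds by induction on $i$: when \eqref{eq:red} removes an edge of the path, it inserts the preceding edge, which exists because $v$ is not a source.

\subsection{Recursive coding construction}

The source edges count as coded from the start. Stages $i=N-1,\dots,0$ follow, in that order. Stage $i$ codes the edges of $O_2\setminus O_1$ (Phase 1) and then those of $O_1$ (Phase 2), one at a time. Thus $\T{1}{i+1}\cup\T{2}{i+1}$, which contains $\In(v)$, is coded before the stage, and $\T{1}{i}\cup\T{2}{i}$ is coded after it. Edges that are never coded play no role. Write
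\[
\gamma_i=\Grank(\T{1}{i},\T{2}{i}).
\]

When an edge $e$ is about to be coded in stage $i$, let $A\subseteq\T{1}{i}$ and $B\subseteq\T{2}{i}$ consist of the edges of these two sets that are already coded. Put $L=\sn{\In(v)}$ and $K=\T{1}{i+1}\setminus\In(v)$. By \eqref{eq:red},
\begin{equation}\label{eq:old}
K\subseteq A,\qquad \T{1}{i+1}\cup\T{2}{i+1}\subseteq A\cup B\cup\In(v).
\end{equation}
The algorithm sets $g_e=\sum_{f\in\In(v)}c_fg_f$, and chooses the coefficients in one of two ways.

\medskip\noindent\textbf{Alignment step.} This is used when $e\in O_1$ and
\begin{equation}\label{eq:test}
\Grank(A,B)<\gamma_{i+1},\qquad \pi L\not\subseteq\pi\sn{A},\qquad \pi L\subseteq\pi\sn{A\cup B}.
\end{equation}
The algorithm draws a uniform solution $c$ of $\sum_{f\in\T{1}{i+1}}c_f\,\pi g_f=0$ and keeps the coordinates indexed by $\In(v)$.

\medskip\noindent\textbf{Randomization step.} In all other cases, the $c_f$ are independent and uniform in $\F$.

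\medskip
A linear image of a uniform vector is uniform on the image. Hence, given all earlier choices, $g_e$ is uniform on the subspace
\begin{equation}\label{eq:D}
D_e=
\begin{cases}
\{w\in L:\pi w\in\pi\sn{K}\}&\text{in an alignment step},\\
L&\text{in a randomization step}.
\end{cases}
\end{equation}

\begin{remark}
In \cite{ZCM}, the inputs at $v$ are written $I_j^{(i)}=\T{j}{i+1}\setminus\T{j}{i}$ and are identified with $\In(v)$; see Property (i) there and the stated dimensions of the local coding matrices. When $O_j\ne\varnothing$, the two sets agree unless an edge of $T_j$ itself enters $v$. We allow that case too, and use $\In(v)$ throughout. This reading is needed: for $a=(s_1,v)$, $b=(s_2,v)$, $c=(v,w)$, $T_1=\{b,c\}$ and $T_2=\{c\}$, the edge $c$ must be allowed to use $b$.
\end{remark}

\section{Achievability of Rate Pair $(1,1)$}
\label{sec:main}

\begin{theorem}\label{thm:main}
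Take a two-unicast-Z problem as in Section \ref{sec:model} that has an $s_1$--$T_1$ path, an $s_2$--$T_2$ path, and GNS bound at least $2$. Run the algorithm of Section \ref{sec:alg} over a field with $q$ elements. With probability at least $1-4|\mathcal{E}|/q$, the resulting code satisfies
\begin{equation}\label{eq:goal}
\mathbf{H}_1\neq\mathbf{0},\qquad \mathbf{G}_2\neq\mathbf{0},\qquad \Grank(T_1,T_2)\geq2,
\end{equation}
and achieves the rate pair $(1,1)$. In particular, the probability of achieving $(1,1)$ tends to $1$ as $q\to\infty$.
\end{theorem}

Call a run \emph{generic} if, at every step, $g_e$ lies outside each of the subspaces
\[
V_1,\qquad V_2,\qquad \sn{A},\qquad \sn{A\cup B}+V_1
\]
that does not contain $D_e$. Earlier choices determine these four subspaces and $D_e$. A subspace that does not contain $D_e$ contains at most a fraction $1/q$ of it. By the union bound, the run is generic with probability at least $1-4|\mathcal{E}|/q$.

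From now on we fix a generic run, and the argument is deterministic. The conditions on $V_1$ and $V_2$ give the following rule:
\begin{equation}\label{eq:hear}
\text{in a randomization step, if an edge of $\In(v)$ hears $s_j$, then so does $e$.}
\end{equation}
We use three lemmas, whose short proofs are in Appendices \ref{app:progress}--\ref{app:decode}.

\begin{lemma}\label{lem:progress}
Let $e$ be an edge of $O_1$ in stage $i$, or the last edge coded in that stage. If $\Grank(A,B)<\gamma_{i+1}$ just before $e$ is coded, then $\gamma_i>\Grank(A,B)$. If $e$ is coded by alignment, then also $\sn{\T{1}{i}}\cap V_1\neq0$.
\end{lemma}

\begin{lemma}\label{lem:persist}
If an alignment step has occurred by the end of stage $i$, then some edge of $\T{1}{i}$ hears $s_1$, and some edge of $\T{2}{i}\setminus\T{1}{i}$ hears $s_2$.
\end{lemma}

\begin{lemma}\label{lem:decode}
A code satisfying \eqref{eq:goal} delivers one symbol of $\F$ in each session, without error, using linear maps at the sources and destinations.
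\end{lemma}

\subsection{Proof Overview}

By Lemma \ref{lem:decode}, it is enough to establish \eqref{eq:goal}. Claim \ref{cl:one} gives its first two conditions, and shows that the Grank stays positive when any one edge is set aside. Claim \ref{cl:two} applies this to the last edge of each stage and gives the third condition.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{claim}\label{cl:one}
For $0\le i\le N$, some edge of $\T{1}{i}$ hears $s_1$, some edge of $\T{2}{i}$ hears $s_2$, and
\[
\Grank\bigl(\T{1}{i}\setminus\{e\},\,\T{2}{i}\setminus\{e\}\bigr)\geq1\qquad\text{for every edge }e.
\]
\end{claim}

\begin{proof}
Call an edge \emph{useful} if it lies in $\T{1}{i}$ and hears either source, or lies in $\T{2}{i}$ and hears $s_2$. A useful edge makes one of the two terms of \eqref{eq:split} positive. For the inequality, it therefore suffices to find a useful edge other than $e$.

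If an alignment step has occurred by the end of stage $i$, Lemma \ref{lem:persist} gives the first two assertions, with two distinct useful edges. One of them is not $e$.

Otherwise, all steps so far have been randomization steps (for $i=N$ there are none). By \eqref{eq:cut}, every $s_j$--$T_k$ path contains an edge of $\T{k}{i}$. Applying \eqref{eq:hear} along the path shows that this edge hears $s_j$. The $s_1$--$T_1$ and $s_2$--$T_2$ paths thus give the first two assertions. Since $\{e\}$ is not a GNS cut, some $s_1$--$T_1$, $s_2$--$T_1$ or $s_2$--$T_2$ path avoids $e$, and this path supplies a useful edge other than $e$.
\end{proof}

\begin{claim}\label{cl:two}
For $0\leq i\leq N$, we have $\gamma_i\geq2$.
\end{claim}

\begin{proof}
By Claim \ref{cl:one}, $\T{1}{N}$ contains an edge leaving $s_1$ and $\T{2}{N}$ contains an edge leaving $s_2$. Both terms of \eqref{eq:split} are then positive, so $\gamma_N\geq2$.

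Suppose that $\gamma_{i+1}\geq2$, and let $e$ be the last edge coded in stage $i$. Just before it is coded, $A=\T{1}{i}\setminus\{e\}$ and $B=\T{2}{i}\setminus\{e\}$. Hence $\gamma_i\geq\Grank(A,B)\geq1$ by Claim \ref{cl:one}. If $\Grank(A,B)\geq2$, we are done. Otherwise $\Grank(A,B)=1<\gamma_{i+1}$, and Lemma \ref{lem:progress} gives $\gamma_i\geq2$.
\end{proof}

At $i=0$ the two claims give \eqref{eq:goal}. By Lemma \ref{lem:decode}, every generic run achieves $(1,1)$, which proves Theorem \ref{thm:main}. \qed

\section{Conclusion}

The $(1,1)$ guarantee of \cite{ZCM} comes from two facts. When both sessions are connected and no single edge is a GNS cut, each stage has Grank at least $1$ before its last edge is coded. The greedy rule then supplies a second unit if one is needed. The argument does not address higher rates, where scalar linear codes can be suboptimal and the GNS bound can be loose \cite{FC}. It would be interesting to know for which networks an analogue of Claim \ref{cl:one}, with several edges set aside, gives larger guarantees for the same algorithm.

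\appendix

\section{Proof of Lemma \ref{lem:progress}}
\label{app:progress}

We show that coding $e$ raises one of the two terms of \eqref{eq:split}, and that an alignment step raises the first. Since neither term decreases during the stage, this proves both assertions.

If $\pi L\not\subseteq\pi\sn{A\cup B}$, the step is a randomization step and $D_e=L\not\subseteq\sn{A\cup B}+V_1$. By genericity $\pi g_e\notin\pi\sn{A\cup B}$, so the second term rises.

Now let $\pi L\subseteq\pi\sn{A\cup B}$. By \eqref{eq:old}, the second term of $\gamma_{i+1}$ is at most that of $\Grank(A,B)$. Its first term must then be larger, so there is a vector
\[
z\in\sn{\T{1}{i+1}}\cap V_1,\qquad z\notin\sn{A}.
\]
This forces $O_1\neq\varnothing$, as otherwise $A=\T{1}{i+1}$. Because $O_1$ is coded last, $e\in O_1$. Write $z=u+w$ with $u\in\sn{K}\subseteq\sn{A}$ and $w\in L$. Then $\pi w=-\pi u\in\pi\sn{K}$, so $w\in D_e$ for either kind of step. Also $w\notin\sn{A}$, and genericity gives $g_e\notin\sn{A}$.

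On the other hand, $\pi g_e\in\pi\sn{A}$. In an alignment step this follows from \eqref{eq:D} and $K\subseteq A$. In a randomization step, only the middle condition of \eqref{eq:test} can have failed, so $\pi L\subseteq\pi\sn{A}$. Adding $e$ to $A$ therefore raises $\dim\sn{A}$ and leaves $\dim\pi\sn{A}$ unchanged. Their difference is the first term of \eqref{eq:split}. \qed

\section{Proof of Lemma \ref{lem:persist}}
\label{app:persist}

Suppose first that stage $i$ itself contains an alignment step. By Lemma \ref{lem:progress}, $\sn{\T{1}{i}}\cap V_1\neq0$, so some edge of $\T{1}{i}$ hears $s_1$. At that step, the last two conditions of \eqref{eq:test} give $\pi\sn{A\cup B}\neq\pi\sn{A}$, so some edge of $B\setminus A$ hears $s_2$. This edge is already coded and is not in $A$, so it is not in $\T{1}{i}$.

Otherwise, stage $i$ has only randomization steps, and an earlier stage has an alignment step. By induction on the stages, some $f_1\in\T{1}{i+1}$ hears $s_1$ and some $f_2\in\T{2}{i+1}\setminus\T{1}{i+1}$ hears $s_2$. If $f_j\in\T{j}{i}$, keep it. If not, then $f_j\in\In(v)$ and $O_j\neq\varnothing$ by \eqref{eq:red}. In that case replace $f_j$ by any edge of $O_j$, which hears $s_j$ by \eqref{eq:hear}.

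It remains to check that the second edge lies outside $\T{1}{i}$. If $f_2$ was kept, this holds because $\T{1}{i}\subseteq\T{1}{i+1}\cup\Out(v)$ and the tail of $f_2$ precedes $v$. If it was replaced, then $f_2\in\In(v)\setminus\T{1}{i+1}$. By \eqref{eq:red} this forces $O_1=\varnothing$, so no edge leaving $v$ lies in $\T{1}{i}$. \qed

\section{Proof of Lemma \ref{lem:decode}}
\label{app:decode}

Put $P=\sn{T_1}$ and $Q=\pi\sn{T_2}$. By \eqref{eq:goal}, $P\not\subseteq V_2$ and $Q\neq0$. We claim that there are $x\in P\setminus V_2$ and $y\in Q$ with $y\notin\F\,\pi x$. If not, then $Q$ is a line and $\pi x$ spans it for every $x\in P\setminus V_2$. In particular $P\cap V_1=0$. Moreover $P\setminus V_2$, being the complement in $P$ of a proper subspace, spans $P$, so $\pi P=Q$. Then \eqref{eq:split} gives $\Grank(T_1,T_2)=1$, contrary to \eqref{eq:goal}.

Write $x=x_1+\pi x$ with $0\neq x_1\in V_1$. Choose row vectors $a_1,a_2$ with
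\[
a_1x_1=1,\qquad a_2\,\pi x=0,\qquad a_2y=1.
\]
For messages $W_1,W_2\in\F$, let source $s_j$ send $\mathbf{X}_j=W_ja_j$. Since $x\in P$, destination $1$ can combine its symbols into $(\mathbf{X}_1,\mathbf{X}_2)\,x=W_1$. Destination $2$ subtracts the known contribution of $W_1$ and is left with $W_2\,a_2\,\pi g_f$ for each $f\in T_2$. Since $y\in Q$, it can combine these into $W_2\,a_2y=W_2$. \qed

\end{document}
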